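\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\abs}[1]{|#1|}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\bR}{\bar{R}}
\newcommand{\bg}{\bar{\gamma}}
\DeclareMathOperator{\round}{round}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\fl}{fl}

\title{A Shifted CholeskyQR with one reduction\\ and no restriction on the condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shifted CholeskyQR3 factorizes a tall-skinny $m\times n$ matrix $X$ with three global reductions and about $6mn^{2}$ flops. Even with the column-based shift of Fan, Guan and Qiao, its guarantee requires $\kappa_{2}(X)$ to lie below a threshold that decreases with $m$. We construct a deterministic Shifted CholeskyQR that needs one reduction, $6mn^{2}+O(mn^{3/2}+n^{3})$ operations, and no assumption on the rank or the conditioning of $X$. Its bounds for orthogonality and residual are independent of $m$ and smaller than those of Fan, Guan and Qiao. We assume binary arithmetic with unit roundoff $\uu\le 2^{-24}$, no overflow or underflow, and $\max(m,n(n+1))\uu\le 1/64$. With $7mn^{2}$ in place of $6mn^{2}$, and for $n\le\uu^{-2/9}$, the loss of orthogonality falls to $3.2\sqrt{n}\,\uu$ in the Frobenius norm and every column has relative residual $O(n\uu)$. The leading-order work consists of ordinary matrix products in the working precision, all but one of which are free of rounding errors. Only $O(mn+n^{3})$ operations use longer numbers, and their simulation is included in the count. The results are theoretical, and we report no timings.
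\end{abstract}

\section{Introduction}
\label{sec:intro}
Block Krylov methods, eigensolvers and low-rank approximation algorithms repeatedly need the QR factorization of a matrix $X\in\mathbb{R}^{m\times n}$ with $m\gg n$. On a parallel computer, the cost of this step depends on the number of global reductions as well as on the number of flops. The matrices that arise are often close to rank deficient. This paper is about CholeskyQR-type algorithms that handle such matrices with a single reduction.

\subsection{CholeskyQR, CholeskyQR2 and their properties}
CholeskyQR forms $B=X^{\top}X$, computes the Cholesky factor $R$ of $B$, and sets $Q=XR^{-1}$. The first and last steps cost about $mn^{2}$ flops each. When the rows of $X$ are distributed, the processors add their local Gram matrices and receive the triangular factor in return. We call such a sum, together with the broadcast that follows it, one \emph{reduction}.

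The loss of orthogonality of CholeskyQR grows like $\kappa_{2}(X)^{2}\uu$, where $\uu$ is the unit roundoff. CholeskyQR2 runs the algorithm twice. Yamamoto et al.\ \cite{YNYF} proved that it is stable when $8\kappa_{2}(X)\sqrt{mn\uu+n(n+1)\uu}\le 1$.

\subsection{Shifted CholeskyQR3 and its limitations}
Fukaya et al.\ \cite{FKNYY} extended this range by placing in front of CholeskyQR2 a step in which $B$ is replaced by $B+sI$. The result, Shifted CholeskyQR3, takes three reductions and $6mn^{2}+O(mn+n^{3})$ flops. Fan, Guan and Qiao \cite{FGQ} lowered the shift by working with the columns $X_{j}$ of $X$. Write
\[
[X]_{g}=\max_{j}\norm{X_{j}}_{2},\qquad p=\frac{[X]_{g}}{\norm{X}_{2}}\in[n^{-1/2},1].
\]
Their main theorem is the following.

\begin{lemma}[Rounding error analysis of the improved Shifted CholeskyQR3 {\cite[Theorem 3]{FGQ}}]
\label{lem:FGQ}
Let $mn\uu\le\frac{1}{64}$, $n(n+1)\uu\le\frac{1}{64}$ and
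\begin{equation}
\kappa_{2}(X)\le\frac{1}{86p(mn\uu+n(n+1)\uu)}. \label{eq:oldrange}
\end{equation}
Then Shifted CholeskyQR3 with $s=11(mn\uu+n(n+1)\uu)[X]_{g}^{2}$ returns $Q$ and $R$ with
\begin{align}
\norm{Q^{\top}Q-I}_{F}&\le 6(mn\uu+n(n+1)\uu), \label{eq:oldorth}\\
\norm{QR-X}_{F}&\le(6.57p+4.87)n^{2}\uu\norm{X}_{2}. \label{eq:oldres}
\end{align}
\end{lemma}

Guan and Fan later obtained smaller shifts for sparse matrices \cite{GFsparse} and under a probabilistic model of rounding errors \cite{GFprob}. These results keep the three reductions and an upper bound on $\kappa_{2}(X)$. Other authors replace the shifted step by a preconditioner based on LU factorization \cite{TOO}, random sketching \cite{Bal,GCI} or low precision \cite{LF}. Their guarantees again involve condition numbers, except for the rank-revealing algorithm in \cite{Bal}, which discards columns and succeeds with high probability. Yamazaki, Tomov and Dongarra \cite{YTD} keep a single reduction by forming the whole Gram matrix in doubled precision. This multiplies the leading cost when that precision is simulated, and the loss of orthogonality still grows linearly with $\kappa_{2}(X)$.

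No choice of $s$ can remove the hypothesis on $X$ from Lemma~\ref{lem:FGQ}. Triangular solves from the right preserve zero rows. If $X$ has fewer than $n$ nonzero rows, any $Q$ obtained in this way is rank deficient, and so $\norm{Q^{\top}Q-I}_{2}\ge 1$. The algorithm itself has to change.

\subsection{Contributions of this work}
We remove the hypothesis \eqref{eq:oldrange} and two of the three reductions, while lowering both error bounds and keeping the leading flop count. Our algorithm is one Shifted CholeskyQR step with three modifications.
\begin{enumerate}
\item The rows of $X$ are rounded, block by block, to a fine grid. The Gram matrix of each rounded block is then obtained \emph{exactly} from three products in the working precision.
\item Each nonzero column receives its own shift, of size at most $\uu^{2}\norm{X_{j}}_{2}^{2}$. The shift is produced by an actual perturbation of the first $n$ rows, so no later step has to undo it.
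\item The product with $R^{-1}$ suffers heavy cancellation, but a bound on its entries is known beforehand. After scaling, it is therefore enough to compute this product \emph{modulo one}. This takes three or four products in the working precision, whatever $\kappa_{2}(R)$ is.
\end{enumerate}
We call the method the exact-Gram Shifted CholeskyQR. Its two versions, given in Algorithm~\ref{alg:main}, use six and seven products and are denoted by ESCholeskyQR(6) and ESCholeskyQR(7).

Let $\FF$ be the set of binary floating-point numbers of the working precision. Throughout, we assume rounding to nearest, no overflow or underflow, $m\ge n$, and
\begin{equation}
\uu\le 2^{-24},\qquad m\uu\le\frac{1}{64},\qquad n(n+1)\uu\le\frac{1}{64}. \label{eq:size}
\end{equation}
The conditions on $m$ and $n$ follow from those of Lemma~\ref{lem:FGQ}.

\begin{theorem}[Rounding error analysis of ESCholeskyQR(6)]
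\label{thm:six}
Assume \eqref{eq:size}. For every $X\in\FF^{m\times n}$, of any rank, ESCholeskyQR(6) runs to completion. It returns $Q\in\FF^{m\times n}$ and an upper-triangular $R\in\FF^{n\times n}$ with
\begin{align}
\norm{Q^{\top}Q-I}_{F}&\le(1.4n^{2}+2.3\sqrt{n})\uu, \label{eq:orth6}\\
\norm{QR-X}_{F}&\le 5.5n^{3/2}\uu\norm{X}_{F}+(0.74n^{2}+3.2\sqrt{n})\uu\norm{X}_{2}, \label{eq:res6}\\
\norm{QR_{j}-X_{j}}_{2}&\le(0.68n^{2}+5.5n^{3/2}+3.1\sqrt{n})\uu\norm{X_{j}}_{2},\qquad 1\le j\le n. \label{eq:col6}
\end{align}
\end{theorem}

Since $\norm{X}_{F}\le p\sqrt{n}\norm{X}_{2}$, the right-hand side of \eqref{eq:res6} is at most $(5.5p+3.94)n^{2}\uu\norm{X}_{2}$. Thus \eqref{eq:orth6} and \eqref{eq:res6} imply \eqref{eq:oldorth} and \eqref{eq:oldres}. One more product gives much smaller errors.

\begin{theorem}[Rounding error analysis of ESCholeskyQR(7)]
\label{thm:seven}
Assume \eqref{eq:size} and put $\zeta=n^{9/4}\uu^{1/2}$. For every $X\in\FF^{m\times n}$, of any rank, ESCholeskyQR(7) runs to completion. It returns $Q\in\FF^{m\times n}$ and an upper-triangular $R\in\FF^{n\times n}$ with
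\begin{align}
\norm{Q^{\top}Q-I}_{F}&\le(2.3+0.81\zeta)\sqrt{n}\,\uu, \label{eq:orth7}\\
\norm{QR_{j}-X_{j}}_{2}&\le\bigl(5.5n+(3.1+0.41\zeta)\sqrt{n}\bigr)\uu\norm{X_{j}}_{2},\qquad 1\le j\le n. \label{eq:col7}
\end{align}
\end{theorem}

We have $\zeta\le 1$ when $n\le\uu^{-2/9}$, which in double precision covers $n\le 3500$. In that range \eqref{eq:orth7} is at most $3.2\sqrt{n}\,\uu$. For comparison, the usual bound for merely rounding an exactly orthonormal matrix to $\FF$ is about $2\sqrt{n}\,\uu$.

\begin{theorem}[The cost of ESCholeskyQR]
\label{thm:cost}
Assume \eqref{eq:size} and the model of Section~\ref{sec:settings}. For $r\in\{6,7\}$, ESCholeskyQR($r$) performs
\[
rmn^{2}+O(mn^{3/2}+n^{3})
\]
operations in the working precision and stores $O(mn)$ words. The count includes the simulation of $O(mn+n^{3})$ operations on longer numbers. If the rows are distributed in blocks of $n$, the only communication is one reduction of $O(n^{2})$ words. All implied constants are absolute.
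\end{theorem}

Tables~\ref{tab:cost} and~\ref{tab:errors} set these results beside Lemma~\ref{lem:FGQ}. Leading flop counts refer to the regime $m\gg n\gg 1$.

\begin{table}[ht]
\caption{Comparison of the conditions and the costs}
\label{tab:cost}
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{||c c c c||}
\hline
Algorithm & Required bound on $\kappa_{2}(X)$ & Reductions & Leading flops\\
\hline
Shifted CholeskyQR3 \cite{FKNYY} & $\frac{1}{96(mn\uu+n(n+1)\uu)}$ & $3$ & $6mn^{2}$\\
Shifted CholeskyQR3 \cite{FGQ} & $\frac{1}{86p(mn\uu+n(n+1)\uu)}$ & $3$ & $6mn^{2}$\\
ESCholeskyQR(6) & none & $1$ & $6mn^{2}$\\
ESCholeskyQR(7) & none & $1$ & $7mn^{2}$\\
\hline
\end{tabular}
\end{table}

\begin{table}[ht]
\caption{Comparison of the error bounds}
\label{tab:errors}
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{||c c c||}
\hline
Algorithm & $\norm{Q^{\top}Q-I}_{F}$ & $\norm{QR-X}_{F}/\norm{X}_{2}$\\
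\hline
Shifted CholeskyQR3 \cite{FGQ} & $6(mn+n(n+1))\uu$ & $(6.57p+4.87)n^{2}\uu$\\
ESCholeskyQR(6) & $(1.4n^{2}+2.3\sqrt{n})\uu$ & $((5.5p+0.74)n^{2}+3.2\sqrt{n})\uu$\\
ESCholeskyQR(7), $n\le\uu^{-2/9}$ & $3.2\sqrt{n}\,\uu$ & $p(5.5n^{3/2}+3.6n)\uu$\\
\hline
\end{tabular}
\end{table}

Several of our tools are known. Splitting matrices so that floating-point products become exact is due to Ozaki, Ogita, Oishi and Rump \cite{OOOR}, and Karatsuba's identity is combined with such a splitting in \cite{UOI}. Exact modular products by floating-point BLAS, with delayed modular reduction, are developed in \cite{DGP}. The Chinese remainder theorem underlies Ozaki scheme~II \cite{OUI}, whose authors also point out that a known range for the result can be exploited. Discarding the integer part of a long product goes back at least to the argument reduction of Payne and Hanek \cite{PH}. Our treatment of the shift is related to the argument by which Bj\"orck and Paige \cite{BP} move a perturbation from appended rows into the original matrix. What we add is a construction that brings an entire unconditionally stable CholeskyQR step down to six products and one reduction, together with its analysis.

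\subsection{Outline and notations}
Section~\ref{sec:prelim} states the standard results that we use. Section~\ref{sec:tools} treats the three modifications separately. Section~\ref{sec:main} assembles them and proves the theorems. Section~\ref{sec:values} evaluates the bounds, and Section~\ref{sec:concl} discusses their limits.

We write $A_{j}$ for the $j$-th column of $A$, $\sigma_{n}(A)$ for its $n$-th singular value, and $\abs{A}$ for its entrywise absolute value. A nearest integer to $x$ is $\round(x)$, and $\{x\}=x-\round(x)$. The residue $a\bmod\mu$ is taken in $[-\mu/2,\mu/2]$. These operations act on matrices entrywise. The symbol $\fl(\cdot)$ denotes evaluation in the working precision.

\section{Preliminary lemmas of rounding error analysis}
\label{sec:prelim}
Besides the working precision, we use an \emph{extended precision} with unit roundoff $\uu^{4}$. Put
\[
\gamma_{j}=\frac{j\uu}{1-j\uu},\qquad \bg_{j}=\frac{j\uu^{4}}{1-j\uu^{4}},\qquad c=\lceil\sqrt{n}\,\rceil.
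\]
For every index $j$ that occurs below, $\bg_{j}\le 1.001j\uu^{4}$. We have $n\le c^{2}\le 2n$, so \eqref{eq:size} gives
\begin{equation}
n\sqrt{\uu}\le\tfrac18,\qquad n\uu\le 2^{-15},\qquad n^{3/2}\uu\le 0.0007,\qquad c\uu\le 2^{-19}. \label{eq:small}
\end{equation}
The next four lemmas also hold in extended precision, with $\bg$ in place of $\gamma$.

\begin{lemma}[Rounding error in inner products {\cite[Section 3.1]{Higham}}]
\label{lem:dot}
If $x^{\top}y$ is evaluated so that each term passes through at most $j$ roundings, the error is at most $\gamma_{j}\abs{x}^{\top}\abs{y}$. For vectors of length $n$, one may take $j=n$ for any order of summation.
\end{lemma}

\begin{lemma}[Rounding error in Cholesky factorization {\cite[Theorems 10.3 and 10.7]{Higham}}]
\label{lem:chol}
Let $B$ be symmetric positive definite of order $n$, and let $n\gamma_{n+1}\le\frac12$. Suppose that $B$, scaled symmetrically to unit diagonal, has smallest eigenvalue greater than $2n\gamma_{n+1}$. Then Cholesky factorization succeeds, and the computed factor satisfies $R^{\top}R=B+E$ with $\abs{E}\le\gamma_{n+1}\abs{R}^{\top}\abs{R}$.
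\end{lemma}

\begin{lemma}[Rounding error in triangular systems {\cite[Theorem 8.5]{Higham}}]
\label{lem:tri}
If a nonsingular triangular system $Rx=b$ of order $n$ is solved by substitution, the computed $x$ satisfies $\abs{Rx-b}\le\gamma_{n}\abs{R}\abs{x}$.
\end{lemma}

\begin{lemma}[Rounding error in Givens rotations {\cite[Lemmas 19.7 and 19.8]{Higham}}]
\label{lem:givens}
Let $\Gamma$ be the exact Givens rotation determined by two floating-point numbers. Computing the rotation and applying it to a matrix $T$ yields $\Gamma T+E$ with $\norm{E}_{F}\le\sqrt{2}\gamma_{6}\norm{T}_{F}$. The same bound holds for its transpose.
\end{lemma}

\section{Some properties of exact products and of the shift}
\label{sec:tools}
All matrices in this section are $n\times n$. We rely on the following observation, which is also the basis of \cite{OOOR,DGP}.

\begin{lemma}[Exact inner products]
\label{lem:exact}
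If $x$ and $y$ have integer entries in $\FF$ and $\abs{x}^{\top}\abs{y}\le\uu^{-1}$, then $\fl(x^{\top}y)=x^{\top}y$ for any order of summation.
\end{lemma}
\begin{proof}
Every product and every partial sum is an integer of modulus at most $\uu^{-1}$, and so belongs to $\FF$.
\end{proof}

\subsection{An exact Gram matrix from three products}
Let $\beta$ be the power of two with $\frac12(n\uu)^{-1/2}<\beta\le(n\uu)^{-1/2}$. A parameter $\omega\in[1,\sqrt{n}]$ sets the spacing of the grid in Algorithm~\ref{alg:gram}. A valid $h_{j}$ is found by computing $5.25\omega\sqrt{n}\,\uu\norm{A_{j}}_{2}$ to within one percent and rounding up to a power of two.

\begin{algorithm}[H]
\caption{$[N,S,G]=\mbox{ExactGram}(A,\omega)$}
\label{alg:gram}
\begin{algorithmic}[1]
\STATE For each $A_{j}\ne0$, take a power of two $h_{j}$ with $5\le h_{j}/(\omega\sqrt{n}\,\uu\norm{A_{j}}_{2})\le 11$, and set $N_{j}=\round(A_{j}/h_{j})$. For $A_{j}=0$, set $h_{j}=0$ and $N_{j}=0$.
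\STATE $S=\diag(h_{j})$, \ $H=\round(N/\beta)$, \ $L=N-\beta H$, \ $J=H+L$.
\STATE Compute $H^{\top}H$, $J^{\top}J$ and $L^{\top}L$ in the working precision.
\STATE $G=S\bigl((\beta^{2}-\beta)H^{\top}H+\beta J^{\top}J+(1-\beta)L^{\top}L\bigr)S$ in extended precision.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Properties of ExactGram]
\label{lem:gram}
For $A\in\FF^{n\times n}$, put $\widetilde{A}=NS$. Then $N\in\FF^{n\times n}$, the computed $G$ equals $\widetilde{A}^{\top}\widetilde{A}$, and
\begin{equation}
\norm{\widetilde{A}_{j}-A_{j}}_{2}\le 5.5\omega n\uu\norm{A_{j}}_{2},\qquad \norm{N}_{F}\le\frac{0.21}{\omega\uu}. \label{eq:quant}
\end{equation}
\end{lemma}
\begin{proof}
Scaling by a power of two and rounding to an integer both map $\FF$ into $\FF$. The first inequality follows from $\norm{\widetilde{A}_{j}-A_{j}}_{2}\le\sqrt{n}h_{j}/2$. Since $\omega n\uu\le0.0007$,
\[
\norm{N_{j}}_{2}\le\frac{1}{5\omega\sqrt{n}\,\uu}+\frac{\sqrt{n}}{2}\le\frac{0.21}{\omega\sqrt{n}\,\uu},
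\]
which gives the second. By the choice of $\beta$ and \eqref{eq:small},
\[
\norm{L_{j}}_{2}\le\frac{\sqrt{n}\beta}{2}\le\frac{\uu^{-1/2}}{2},\qquad
\norm{H_{j}}_{2}\le\frac{\norm{N_{j}}_{2}}{\beta}+\frac{\sqrt{n}}{2}\le0.42\uu^{-1/2}+\frac{\sqrt{n}}{2}\le\frac{\uu^{-1/2}}{2}.
\]
So all columns of the integer matrices $H$, $L$ and $J$ have norm at most $\uu^{-1/2}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:exact}, step 3 is exact. The integers in step 4 have modulus at most $3\uu^{-2}$, so this step is exact as well. Finally, $N=\beta H+L$ and $H^{\top}L+L^{\top}H=J^{\top}J-H^{\top}H-L^{\top}L$, so the bracket in step 4 equals $N^{\top}N$.
\end{proof}

\subsection{A triangular product modulo one}
Let $\mu$ be the largest even integer with $\mu+1\le2(c\uu)^{-1/2}$. The numbers $\mu_{1}=\mu-1$, $\mu_{2}=\mu$ and $\mu_{3}=\mu+1$ are pairwise coprime. For $k\in\{2,3\}$, put $P=\mu_{1}\cdots\mu_{k}$. Since $\mu_{1}>2(c\uu)^{-1/2}-4$ and $2(c\uu)^{-1/2}\ge1448$, we have
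\begin{equation}
P\ge0.99\Bigl(\frac{4}{c\uu}\Bigr)^{k/2}. \label{eq:P}
\end{equation}
Take $(y_{1},y_{2})=(1,-1)$ if $k=2$, and $(y_{1},y_{2},y_{3})=(\mu/2,-1,-\mu/2)$ if $k=3$. In both cases, $y_{i}P/\mu_{i}\equiv1\pmod{\mu_{i}}$.

We say that a matrix product is computed \emph{in groups} if its inner index is divided into at most $c$ groups of at most $c$ values, each group is summed separately, and the group sums are then added.

\begin{algorithm}[H]
\caption{$T=\mbox{FracProduct}(N,V,k)$}
\label{alg:frac}
\begin{algorithmic}[1]
\STATE $Z=\round(P\{V\})$, exactly. Let $\widehat{\Theta}$ be $\Theta=\{V\}-Z/P$ rounded to $\FF$.
\STATE For $i=1,\dots,k$, compute $C_{i}=\bigl((N\bmod\mu_{i})(y_{i}Z\bmod\mu_{i})\bigr)\bmod\mu_{i}$. Form the matrix product in the working precision and in groups, reducing each group sum modulo $\mu_{i}$.
\STATE $Y=\fl(N\widehat{\Theta})$, in groups.
\STATE Evaluate $\{Y\}+\sum_{i=1}^{k}C_{i}/\mu_{i}$ in extended precision, and apply $\{\cdot\}$ to the result to get $T$.
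\end{algorithmic}
\end{algorithm}

\begin{lemma}[Properties of FracProduct]
\label{lem:frac}
Let $N\in\FF^{n\times n}$ have integer entries, and let $V$ be an upper-triangular matrix in extended precision. Suppose that all entries of $NV$ lie in $[-\frac13,\frac13]$ and that
\begin{equation}
\xi:=\frac{1.005\,cn\uu\norm{N}_{F}}{P}+9n\uu^{4}<\frac16. \label{eq:xi}
\end{equation}
Then $\norm{T-NV}_{F}\le\xi$. In each of the $k+1$ matrix products, the right factor is upper triangular.
\end{lemma}
\begin{proof}
Zero entries of $V$ give zero entries of $Z$ and $\Theta$, which proves the last claim. Step 2 is exact by Lemma~\ref{lem:exact}, since $c(\mu_{i}/2)^{2}\le\uu^{-1}$ within a group and $c\mu_{i}/2\le\uu^{-1}$ across the groups. Hence $C_{i}\equiv y_{i}NZ\pmod{\mu_{i}}$. The choice of the $y_{i}$ gives $\sum_{i}y_{i}P/\mu_{i}\equiv1\pmod P$, that is, $\sum_{i}y_{i}/\mu_{i}\equiv1/P\pmod 1$. As $N$ and $Z$ are integer matrices,
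\begin{equation}
\sum_{i=1}^{k}\frac{C_{i}}{\mu_{i}}+N\Theta\equiv\frac{NZ}{P}+N\Theta=N\{V\}\equiv NV\pmod 1. \label{eq:cong}
\end{equation}

In step 3, each term passes through one rounding of $\Theta$, one multiplication and at most $2c-2$ additions. The entries of $\Theta$ have modulus at most $1/(2P)$. By Lemma~\ref{lem:dot},
\[
\norm{Y-N\Theta}_{F}\le\gamma_{2c}\norm{N}_{F}\norm{\Theta}_{F}\le2.01c\uu\norm{N}_{F}\frac{n}{2P}.
\]
Each entry in step 4 is a sum of at most four terms of modulus at most $\frac12$. Its error is at most $2\bg_{4}\le9\uu^{4}$, and the operation $\{\cdot\}$ is exact. With \eqref{eq:cong}, this gives $T\equiv NV+E\pmod 1$ for some $E$ with $\norm{E}_{F}\le\xi$. The entries of $NV+E$ lie in $(-\frac12,\frac12)$ and those of $T$ lie in $[-\frac12,\frac12]$. Therefore $T=NV+E$.
\end{proof}

\begin{remark}
The size of $V$ does not appear in \eqref{eq:xi}. Below, $V$ is a scaled inverse of the Cholesky factor, and this is why its condition number does not affect the accuracy of $Q$.
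\end{remark}

\subsection{Absorbing the shift into a square block}
The last row of an upper-triangular matrix $T$ has only one entry that can be nonzero. Changing this entry alters a single diagonal entry of $T^{\top}T$ and nothing else. Algorithm~\ref{alg:shift} brings each column to the last position in turn.

\begin{algorithm}[H]
\caption{$A'=\mbox{AbsorbShift}(A)$, in extended precision}
\label{alg:shift}
\begin{algorithmic}[1]
\STATE Set $T=A$. Make $T$ upper triangular by Givens rotations from the left.
\FOR{$i=1,\dots,n$}
\STATE Replace $T_{nn}$ by $\sqrt{T_{nn}^{2}+1}$ if $T_{nn}\ge0$, and by $-\sqrt{T_{nn}^{2}+1}$ otherwise.
\STATE Move the last column of $T$ to the front. Eliminate its subdiagonal entries by rotations in the planes $(n-1,n),\dots,(1,2)$, in this order.
\ENDFOR
\STATE Apply the transposes of all the rotations to $T$ in reverse order. Call the result $A'$.
\end{algorithmic}
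\end{algorithm}

\begin{lemma}[Properties of AbsorbShift]
\label{lem:shift}
If $\norm{A}_{F}\le2.05\sqrt{n}/\uu$, then
\[
\norm{A'^{\top}A'-(A^{\top}A+I)}_{2}\le0.01,\qquad\norm{A'_{j}-A_{j}}_{2}\le1.01\quad(1\le j\le n).
\]
In particular, $\sigma_{n}(A')^{2}\ge0.99$. The algorithm takes $O(n^{3})$ operations.
\end{lemma}
\begin{proof}
After the move in step 4, column $j\ge2$ vanishes below row $j-1$. The rotations that follow create only one new entry in this column, in row $j$. So $T$ is upper triangular whenever step 3 is reached. Including step 6, there are at most $3n(n-1)$ rotations and $n$ updates of $T_{nn}$. We refer to these at most $3n^{2}$ operations as stages. Each stage costs $O(n)$.

By Lemma~\ref{lem:givens}, a computed rotation stage is an exact rotation followed by a perturbation of relative Frobenius norm at most $9\uu^{4}$. Setting an eliminated entry to zero, its exact value, does not increase this perturbation. The same bound covers the rounding errors in step 3. The exact stages together add $n$ to $\norm{T}_{F}^{2}$. Thus every intermediate matrix has Frobenius norm at most
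\[
(1+9\uu^{4})^{3n^{2}}(\norm{A}_{F}^{2}+n)^{1/2}\le\Lambda:=2.1\sqrt{n}/\uu .
\]

Let $\Omega$ be the product of the exact rotations applied so far, and let $\Pi$ be the accumulated column permutation. Consider $\widehat{A}=\Omega^{\top}T\Pi^{\top}$. At the start, $\widehat{A}=A$. At the end, $\Omega=\Pi=I$ and $\widehat{A}=A'$. Exact rotations and column moves leave $\widehat{A}$ unchanged. Suppose that step 3 is performed exactly while the original column $j$ is last. It adds $e_{j}e_{j}^{\top}$ to $\widehat{A}^{\top}\widehat{A}$. It changes only column $j$ of $\widehat{A}$, by a vector of norm $\sqrt{T_{nn}^{2}+1}-\abs{T_{nn}}\le1$. This happens once for each $j$.

The perturbations change $\widehat{A}$ by at most $27n^{2}\uu^{4}\Lambda\le0.01$ in total. They change $\widehat{A}^{\top}\widehat{A}$ by at most $54n^{2}\uu^{4}\Lambda^{2}\le239(n^{2}\uu)(n\uu)\le0.01$, by \eqref{eq:small}.
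\end{proof}

\section{Theoretical analysis of the exact-Gram Shifted CholeskyQR}
\label{sec:main}

\subsection{General settings and assumptions}
\label{sec:settings}
We count arithmetic operations in $\FF$, comparisons, exponent manipulations and rounding to an integer at unit cost. An operation in extended precision, or an exact operation on integers of $O(\log\uu^{-1})$ bits, involves a bounded number of words. The classical multiword algorithms \cite[Chapters 1 and 3]{BZ} perform it at cost $O(1)$, so no hardware support for a higher precision is assumed.

Partition $X$ by rows into $n\times n$ blocks $X^{(0)},\dots,X^{(M)}$, where $M=\lceil m/n\rceil-1\le m/n$. The last block is padded with zero rows if necessary. Algorithms~\ref{alg:gram} and~\ref{alg:frac} keep these rows zero, so they can be dropped from $Q$ at the end. In a parallel setting, each block is held by one processor, and the holder of $X^{(0)}$ is the root. The two versions use the parameters
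\begin{equation}
(k,\omega)=(2,\sqrt{n})\ \text{ for ESCholeskyQR(6)},\qquad(k,\omega)=(3,1)\ \text{ for ESCholeskyQR(7)}. \label{eq:param}
\end{equation}

The shift is $D^{2}$, where $D=\diag(d_{j})$ and the $d_{j}$ are powers of two with
\begin{equation}
0.49\uu\norm{X_{j}}_{2}\le d_{j}\le\uu\norm{X_{j}}_{2}\quad\text{if }X_{j}\ne0,\qquad d_{j}=1\quad\text{if }X_{j}=0. \label{eq:d}
\end{equation}
For $X_{j}\neq 0$, it suffices to compute $0.99\uu\norm{X_{j}}_{2}$ in extended precision and round down to a power of two. In all cases, $\norm{X_{j}}_{2}\le2.05d_{j}/\uu$.

\subsection{Algorithms}
In Algorithm~\ref{alg:main}, all arithmetic outside the calls to ExactGram and FracProduct is in extended precision. The sums in step 2 may be taken in any order. Steps 3 to 5 run on the root.

\begin{algorithm}[H]
\caption{$[Q,R]=\mbox{ESCholeskyQR}(X)$, with $(k,\omega)$ from \eqref{eq:param}}
\label{alg:main}
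\begin{algorithmic}[1]
\STATE $[N^{(\ell)},S^{(\ell)},G^{(\ell)}]=\mbox{ExactGram}(X^{(\ell)},\omega)$ for $1\le\ell\le M$.
\STATE In one global sum, form $\sum_{\ell\ge1}G^{(\ell)}$ and $\sum_{\ell\ge0}\norm{X^{(\ell)}_{j}}_{2}^{2}$ for $1\le j\le n$.
\STATE Choose $D$ as in \eqref{eq:d}. Set $\tX^{(0)}=\mbox{AbsorbShift}(X^{(0)}D^{-1})\,D$.
\STATE $B=\tX^{(0)\top}\tX^{(0)}+\sum_{\ell\ge1}G^{(\ell)}$, \ $\bR=\mbox{Cholesky}(B)$. Solve $\bR W=I$ by substitution.
\STATE $\widehat{Q}^{(0)}=\tX^{(0)}W$, \ $K=WW^{\top}+n\uu^{3}D^{-2}$. Broadcast $W$ and $K$.
\FOR{$1\le\ell\le M$}
\STATE If $X^{(\ell)}=0$, set $\rho_{\ell}=0$ and $\widehat{Q}^{(\ell)}=0$, and skip steps 8 and 9.
\STATE $\tau_{\ell}=\sum_{i,j}G^{(\ell)}_{ij}K_{ij}$. Let $\rho_{\ell}$ be the least power of two with $\rho_{\ell}^{2}\ge9\tau_{\ell}$.
\STATE $\widehat{Q}^{(\ell)}=\rho_{\ell}\cdot\mbox{FracProduct}(N^{(\ell)},S^{(\ell)}W/\rho_{\ell},k)$.
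\ENDFOR
\STATE Round $\widehat{Q}$ and $\bR$ to $\FF$ to get $Q$ and $R$. Set $R_{j}=0$ whenever $X_{j}=0$.
\end{algorithmic}
\end{algorithm}

From now on, the symbols of Algorithm~\ref{alg:main} denote computed quantities. For $\ell\ge1$, put $\tX^{(\ell)}=N^{(\ell)}S^{(\ell)}$. The matrices $\tX$ and $\widehat{Q}$ are obtained by stacking their blocks $0,\dots,M$. All scalings by $D$, $S^{(\ell)}$ and $\rho_{\ell}$ are exact.

\subsection{Some lemmas for proving the theorems}
We first show that $\tX$ is close to $X$ and that $\tX\bR^{-1}$ is orthonormal to working accuracy. We then bound the distance from $Q$ to $\tX\bR^{-1}$.

\begin{lemma}[The perturbed matrix]
\label{lem:tX}
We have
\begin{equation}
\sigma_{n}(\tX D^{-1})^{2}\ge0.99,\qquad\norm{\tX_{j}}_{2}\le2.1d_{j}/\uu\quad(1\le j\le n). \label{eq:tX1}
\end{equation}
If $X_{j}\ne0$, then also
\begin{equation}
\norm{\tX_{j}-X_{j}}_{2}\le(5.5\omega n+1.01)\uu\norm{X_{j}}_{2}\le0.004\norm{X_{j}}_{2}. \label{eq:tX2}
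\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:d}, Lemma~\ref{lem:shift} applies to $X^{(0)}D^{-1}$. Appending rows cannot decrease $\sigma_{n}$, which gives the first inequality. Summing the squares of the first bound in \eqref{eq:quant} over $\ell\ge1$, and using Lemma~\ref{lem:shift} for block $0$, we get
\[
\norm{\tX_{j}-X_{j}}_{2}\le5.5\omega n\uu\norm{X_{j}}_{2}+1.01d_{j}.
\]
The remaining claims follow from \eqref{eq:d} and $\omega n\uu\le0.0007$.
\end{proof}

\begin{lemma}[The Cholesky factor and its inverse]
\label{lem:U}
The Cholesky factorization in step 4 succeeds. With $U=\tX\bR^{-1}$, we have
\begin{gather}
\norm{\bR_{j}}_{2}\le1.001\norm{\tX_{j}}_{2},\qquad\norm{U^{\top}U-I}_{F}\le0.22\uu, \label{eq:U}\\
\norm{DW}_{F}\le1.03\sqrt{n},\qquad\norm{\tX W-U}_{F}\le\uu^{2}. \label{eq:W}
\end{gather}
In particular, the singular values of $U$ lie in $[1-\uu,1+\uu]$.
\end{lemma}
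\begin{proof}
The matrices $G^{(\ell)}$ are exact by Lemma~\ref{lem:gram}. Each entry of $B$ is a sum of $n$ products and $M$ further terms. Hence $B=\tX^{\top}\tX+E_{A}$ with $\abs{E_{A}}\le\bg_{n+M}\abs{\tX}^{\top}\abs{\tX}$. By \eqref{eq:tX1} and \eqref{eq:size},
\[
\norm{D^{-1}E_{A}D^{-1}}_{F}\le1.001\Bigl(n+\frac mn\Bigr)\uu^{4}\cdot\frac{4.41n}{\uu^{2}}\le4.42(n^{2}+m)\uu^{2}\le0.14\uu.
\]
So $\lambda_{\min}(D^{-1}BD^{-1})\ge0.98$, while $B_{jj}\le4.42d_{j}^{2}/\uu^{2}$. After scaling to unit diagonal, $B$ has smallest eigenvalue at least $0.2\uu^{2}$. Since $2n\bg_{n+1}\le\uu^{3}$, Lemma~\ref{lem:chol} applies. It gives $\bR^{\top}\bR=B+E_{B}$ with $\abs{E_{B}}\le\bg_{n+1}\abs{\bR}^{\top}\abs{\bR}$.

The diagonal entries satisfy $(1-\bg_{n+1})\norm{\bR_{j}}_{2}^{2}\le(1+\bg_{n+M})\norm{\tX_{j}}_{2}^{2}$, which proves the first part of \eqref{eq:U}. Thus $\norm{\bR D^{-1}}_{F}\le2.11\sqrt{n}/\uu$, and
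\[
\norm{D^{-1}E_{B}D^{-1}}_{F}\le1.001\cdot2.11^{2}\,n(n+1)\uu^{2}\le0.07\uu.
\]
It follows that $\sigma_{n}(\bR D^{-1})^{2}\ge0.99-0.21\uu$, so $\norm{D\bR^{-1}}_{2}\le1.02$. Now
\[
U^{\top}U-I=-(D\bR^{-1})^{\top}\,D^{-1}(E_{A}+E_{B})D^{-1}\,(D\bR^{-1})
\]
has Frobenius norm at most $1.02^{2}\cdot0.21\uu\le0.22\uu$.

By Lemma~\ref{lem:tri}, $\bR W=I+F$ with $\abs{F}\le\bg_{n}\abs{\bR D^{-1}}\abs{DW}$. Also, $\norm{DW}_{F}\le1.02\sqrt{n}(1+\norm{F}_{F})$. Therefore
\[
\norm{F}_{F}\le2.16n^{2}\uu^{3}(1+\norm{F}_{F})\le0.04\uu^{2}(1+\norm{F}_{F}),
\]
and $\norm{F}_{F}\le0.05\uu^{2}$. Since $\tX W-U=UF$, both parts of \eqref{eq:W} follow.
\end{proof}

\begin{lemma}[The scaling factors]
\label{lem:rho}
The numbers $\rho_{\ell}$ are well defined, and
\[
\norm{\tX^{(\ell)}W}_{F}\le\frac{\rho_{\ell}}{3}\quad(1\le\ell\le M),\qquad\Bigl(\sum_{\ell=1}^{M}\rho_{\ell}^{2}\Bigr)^{1/2}\le6.01\sqrt{n}.
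\]
\end{lemma}
\begin{proof}
Zero blocks contribute nothing. For a nonzero block, put $a_{\ell}=\norm{\tX^{(\ell)}D^{-1}}_{F}^{2}$, which is positive by \eqref{eq:quant}. If $K$ and $\tau_{\ell}$ were evaluated exactly from $W$, then $\tau_{\ell}$ would equal $\norm{\tX^{(\ell)}W}_{F}^{2}+n\uu^{3}a_{\ell}$. In the actual evaluation, each term passes through at most $n^{2}+n+1$ roundings. We have $\abs{G^{(\ell)}}\le\abs{\tX^{(\ell)}}^{\top}\abs{\tX^{(\ell)}}$. By \eqref{eq:W} and \eqref{eq:size}, the error is at most
\[
\bg_{n^{2}+n+1}\Bigl(\bigl\|\abs{\tX^{(\ell)}}\abs{W}\bigr\|_{F}^{2}+n\uu^{3}a_{\ell}\Bigr)\le0.024\uu^{3}\cdot1.07na_{\ell}\le0.03n\uu^{3}a_{\ell}.
\]
Hence
\[
\norm{\tX^{(\ell)}W}_{F}^{2}<\tau_{\ell}\le\norm{\tX^{(\ell)}W}_{F}^{2}+1.03n\uu^{3}a_{\ell}.
\]
So $\tau_{\ell}>0$, and the first inequality holds. Lemma~\ref{lem:U} gives $\norm{\tX W}_{F}^{2}\le1.001n$, and \eqref{eq:tX1} gives $\sum_{\ell}a_{\ell}\le4.41n/\uu^{2}$. Therefore $\sum_{\ell}\tau_{\ell}\le1.001n+4.55n^{2}\uu\le1.002n$. The second inequality follows from $\rho_{\ell}^{2}<36\tau_{\ell}$.
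\end{proof}

\begin{remark}
A constant $\rho_{\ell}$ would also make Lemma~\ref{lem:frac} applicable, but the total error would then grow like $\sqrt{M}$. Step 8 finds the size of a block of $Q$ before that block is computed, in $O(n^{2})$ local operations. This is what removes $m$ from the bounds.
\end{remark}

\begin{lemma}[The error in $Q$]
\label{lem:Q}
Put $\eta_{2}=0.67n^{2}\uu$ and $\eta_{3}=0.4\zeta\sqrt{n}\,\uu$. Then
\begin{equation}
\varepsilon:=\norm{Q-U}_{F}\le1.01\sqrt{n}\,\uu+\eta_{k}\le0.011. \label{eq:eps}
\end{equation}
\end{lemma}
\begin{proof}
Consider a nonzero block with $\ell\ge1$. The exact product of the two matrices passed to FracProduct is $\tX^{(\ell)}W/\rho_{\ell}$. Its entries lie in $[-\frac13,\frac13]$ by Lemma~\ref{lem:rho}. By \eqref{eq:quant}, the quantity $\xi$ in \eqref{eq:xi} is at most $0.212cn/(\omega P)+9n\uu^{4}$. With \eqref{eq:P}, \eqref{eq:param} and $c^{2}\le2n$, this gives
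\begin{align*}
k=2:&\qquad\xi\le\frac{0.212}{3.96}c^{2}\sqrt{n}\,\uu+9n\uu^{4}\le\xi_{2}:=0.11n^{3/2}\uu,\\
k=3:&\qquad\xi\le\frac{0.212}{7.92}c^{5/2}n\uu^{3/2}+9n\uu^{4}\le\xi_{3}:=0.065n^{9/4}\uu^{3/2}=0.065\zeta\uu.
\end{align*}
By \eqref{eq:small}, $\zeta\le n^{5/4}/8$, so $\xi_{3}\le\xi_{2}<\frac16$. Lemma~\ref{lem:frac} now yields
\[
\norm{\widehat{Q}^{(\ell)}-\tX^{(\ell)}W}_{F}\le\rho_{\ell}\xi_{k}.
\]
This also holds for zero blocks. For block $0$, Lemma~\ref{lem:dot}, \eqref{eq:tX1} and \eqref{eq:W} give
\[
\norm{\widehat{Q}^{(0)}-\tX^{(0)}W}_{F}\le\bg_{n}\norm{\tX D^{-1}}_{F}\norm{DW}_{F}\le2.2n^{2}\uu^{3}\le\uu^{2}.
\]
Combining these bounds with Lemma~\ref{lem:rho} and \eqref{eq:W}, we obtain $\norm{\widehat{Q}-U}_{F}\le6.01\sqrt{n}\,\xi_{k}+2\uu^{2}$. The last rounding adds at most $\uu\norm{\widehat{Q}}_{F}$. Hence
\[
\varepsilon\le(1+\uu)(6.01\sqrt{n}\,\xi_{k}+2\uu^{2})+\uu\norm{U}_{F}\le\eta_{k}+1.01\sqrt{n}\,\uu.
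\]
Finally, $\eta_{3}\le\eta_{2}\le0.67/64$ and $\sqrt{n}\,\uu\le2^{-15}$, so $\varepsilon\le0.011$.
\end{proof}

\begin{lemma}[Orthogonality and residual]
\label{lem:final}
For both versions of the algorithm,
\begin{align}
\norm{Q^{\top}Q-I}_{F}&\le2.3\sqrt{n}\,\uu+2.02\eta_{k}, \label{eq:f1}\\
\norm{QR_{j}-X_{j}}_{2}&\le(5.5\omega n\uu+3.1\sqrt{n}\,\uu+1.006\eta_{k})\norm{X_{j}}_{2}, \label{eq:f2}\\
\norm{QR-X}_{F}&\le5.5\omega n\uu\norm{X}_{F}+(3.2\sqrt{n}\,\uu+1.09\eta_{k})\norm{X}_{2}. \label{eq:f3}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:U} and \eqref{eq:eps},
\[
\norm{Q^{\top}Q-I}_{F}\le0.22\uu+(2\norm{U}_{2}+\varepsilon)\varepsilon\le0.22\uu+2.02\varepsilon,
\]
which implies \eqref{eq:f1}.

A zero column of $X$ has zero residual by step 11. For the rest of the proof, delete the columns with these indices from $X$, $\tX$, $\bR$ and $R$. The identity $\tX=U\bR$ remains valid, so
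\begin{equation}
QR-X=Q(R-\bR)+(\tX-X)+(Q-U)\bR. \label{eq:split}
\end{equation}
We have $\norm{Q}_{2}\le1.012$ and $\norm{R_{j}-\bR_{j}}_{2}\le\uu\norm{\bR_{j}}_{2}$. By \eqref{eq:tX2} and \eqref{eq:U}, $\norm{\bR_{j}}_{2}\le1.006\norm{X_{j}}_{2}$. Thus the first two terms of \eqref{eq:split} contribute at most $(5.5\omega n+2.03)\uu\norm{X_{j}}_{2}$ to column $j$. The third contributes at most $1.006\varepsilon\norm{X_{j}}_{2}$. Inserting \eqref{eq:eps} proves \eqref{eq:f2}.

For the Frobenius norm, \eqref{eq:tX2}, $\omega\le\sqrt{n}$ and $\norm{X}_{F}\le\sqrt{n}\norm{X}_{2}$ give
\[
\norm{\tX-X}_{F}\le5.5n(n+1)\uu\norm{X}_{2}\le0.086\norm{X}_{2}.
\]
Hence $\norm{\bR}_{2}\le\norm{\tX}_{2}/\sigma_{n}(U)\le1.09\norm{X}_{2}$. By \eqref{eq:split},
\[
\norm{QR-X}_{F}\le(5.5\omega n+2.03)\uu\norm{X}_{F}+1.09\varepsilon\norm{X}_{2}.
\]
Now \eqref{eq:eps} and $2.03\norm{X}_{F}\le2.03\sqrt{n}\norm{X}_{2}$ give \eqref{eq:f3}.
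\end{proof}

\subsection{Proof of Theorem~\ref{thm:six}}
\begin{proof}
The algorithm runs to completion by Lemmas~\ref{lem:U} and~\ref{lem:rho}. Here $\omega=\sqrt{n}$ and $\eta_{k}=0.67n^{2}\uu$. With these values, \eqref{eq:f1}, \eqref{eq:f3} and \eqref{eq:f2} give \eqref{eq:orth6}, \eqref{eq:res6} and \eqref{eq:col6}, respectively.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:seven}}
\begin{proof}
Completion again follows from Lemmas~\ref{lem:U} and~\ref{lem:rho}. Here $\omega=1$ and $\eta_{k}=0.4\zeta\sqrt{n}\,\uu$. With these values, \eqref{eq:f1} and \eqref{eq:f2} give \eqref{eq:orth7} and \eqref{eq:col7}.
\end{proof}

\begin{remark}
A coarser grid increases the perturbation \eqref{eq:tX2} but decreases $\norm{N}_{F}$ in \eqref{eq:xi}. With two moduli, $\omega=\sqrt{n}$ keeps both effects within \eqref{eq:oldres}. A third modulus multiplies the first term of \eqref{eq:xi} by about $\sqrt{c\uu}/2$, which allows the finer grid $\omega=1$.
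\end{remark}

\subsection{Proof of Theorem~\ref{thm:cost}}
\begin{proof}
Consider one of the $M\le m/n$ blocks with $\ell\ge1$. ExactGram forms three symmetric products, each costing $n^{3}+O(n^{2})$ flops because only one triangle is needed. FracProduct forms $k+1$ products with a triangular right factor, each also costing $n^{3}+O(n^{2})$ flops. Grouping only reorders their additions. Reducing the group sums modulo $\mu_{i}$ takes $O(cn^{2})=O(n^{5/2})$ operations on integers that belong to $\FF$.

All other work on the block is entrywise or is an $O(n^{2})$-term summation. This includes the column norms, step 8 and the block's share of step 2. It amounts to $O(n^{2})$ operations on numbers of boundedly many words. The work on block $0$, in steps 3 to 5, takes $O(n^{3})$ such operations, by Lemma~\ref{lem:shift}. The total is $(k+4)mn^{2}+O(mn^{3/2}+n^{3})$, and $k+4=r$.

Each block needs $O(n^{2})$ words, as do the stored rotations of Algorithm~\ref{alg:shift}. The only communication is the sum in step 2 and the broadcast in step 5, each of $O(n^{2})$ words.
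\end{proof}

\section{Numerical values of the bounds}
\label{sec:values}
Table~\ref{tab:values} evaluates the formulas of Tables~\ref{tab:cost} and~\ref{tab:errors} for $\uu=2^{-53}$, $n=64$ and $p=1/4$. With $m=2048$, these values correspond to the main test case in \cite{FGQ}. The entries are proved bounds rounded to two digits, not measured errors.

\begin{table}[ht]
\caption{The guarantees for $n=64$ and $p=1/4$ in double precision}
\label{tab:values}
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{||c c c c c||}
\hline
Algorithm & $m$ & Admissible $\kappa_{2}(X)$ & Orthogonality & Relative residual\\
\hline
Lemma~\ref{lem:FGQ} & $2048$ & $\le3.1\cdot10^{9}$ & $9.0\cdot10^{-11}$ & $3.0\cdot10^{-12}$\\
Lemma~\ref{lem:FGQ} & $10^{6}$ & $\le6.5\cdot10^{6}$ & $4.3\cdot10^{-8}$ & $3.0\cdot10^{-12}$\\
ESCholeskyQR(6) & $\le2^{47}$ & any & $6.4\cdot10^{-13}$ & $9.6\cdot10^{-13}$\\
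ESCholeskyQR(7) & $\le2^{47}$ & any & $2.8\cdot10^{-15}$ & $8.5\cdot10^{-14}$\\
\hline
\end{tabular}
\end{table}

\section{Discussions and conclusions}
\label{sec:concl}
Shifted CholeskyQR3 spends six large matrix operations on three inexact steps. We have shown that six products can instead carry out one step accurately enough that no repetition is needed. Under \eqref{eq:size}, the resulting algorithm satisfies the conclusions of the main theorem of \cite{FGQ} for every input matrix, with one reduction and with bounds that do not depend on $m$.

These guarantees concern a new algorithm and do not enlarge the range of the unmodified Shifted CholeskyQR3. The flop counts agree only to leading order. The multiword operations have large constants and will dominate when $n$ or $m/n$ is small, and the single message is several times longer than that of one CholeskyQR step. We have not implemented the method and make no claim about its running time. Householder-based TSQR \cite{DGHL} is also unconditionally stable and uses fewer flops, but it performs a QR factorization at each node of its reduction tree. Our algorithm keeps the two features for which CholeskyQR is chosen: the reduction is a sum, and the leading work consists of matrix products.

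Two questions remain open. We do not know whether six products can reach the $O(\sqrt{n}\,\uu)$ orthogonality that seven achieve for $n\le\uu^{-2/9}$. We also do not know whether five products can suffice for an unconditionally stable algorithm of this kind.

\end{document}
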